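# The Price of Sparsity in Minimum Cost Input/Output Design for Linear Structural Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each state variable has its own actuation cost, one may seek the cheapest placement that ensures structural controllability, or the cheapest among those with the fewest actuators. We ask for which systems the two optimal costs agree for every cost vector, and how far apart the two designs can be. The answer is governed by an integer $w$, the *width*, which is read off the Dulmage–Mendelsohn decomposition of the source components of the state digraph. Agreement is decidable in $\mathcal O(n^{2.5})$ time if $w=1$, and is coNP-complete for every fixed source component of width at least two. For any $w$, a test that runs in $\mathcal O(wn^{2.5})$ time either finds costs that separate the two problems or certifies two bounds. First, a cheapest placement has at most $2-1/w$ times the minimum number of actuators. Second, for costs in $[1,\kappa]$, insisting on the fewest actuators multiplies the optimal cost by at most $1+(\kappa-1)(1-1/w)$. Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, no polynomial-time test of this kind improves either constant, for any $w\ge2$. The limits of both constants as $w\to\infty$ are optimal assuming only $\mathrm P\neq\mathrm{NP}$.

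## I. Introduction

A designer who equips a large plant with actuators usually wants them to be both few and cheap. The two aims can conflict, since one expensive actuator may do the work of two inexpensive ones. Moreover, the interconnection pattern of a plant tends to be known long before the installation costs are. It is therefore useful to know what the pattern alone says about the conflict.

Consider the dynamics
$$\dot x=Ax,\qquad x\in\mathbb R^n,$$
of which only the zero/nonzero pattern $\bar A\in\{0,1\}^{n\times n}$ is given. A set $S$ of state variables is *feasible* if assigning a dedicated input to each of its members makes the system structurally controllable. For a cost vector $c\in(0,\infty)^n$, write $c(S)=\sum_{x_i\in S}c_i$, and let $p$ be the least size of a feasible set. Pequito, Kar and Aguiar [1] gave polynomial algorithms for the problems
$$\mathcal P_1:\quad \mathrm{opt}_1(c)=\min\{c(S): S\text{ feasible},\ |S|=p\},$$
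$$\mathcal P_2:\quad \mathrm{opt}_2(c)=\min\{c(S): S\text{ feasible}\},$$
and an example in which the two values differ. They optimize over input matrices, which is equivalent: replacing an input matrix by dedicated inputs on its nonzero rows preserves structural controllability [3, Section 2], and increases neither the cost nor the number of nonzero entries.

Here the costs, like the entries of $A$, are treated as unknown.

### Problem Statement

$\mathcal Q_1$: Given $\bar A$, decide whether $\mathrm{opt}_1(c)=\mathrm{opt}_2(c)$ for every $c$. If so, we say that *sparsity is free* for $\bar A$.

When sparsity is not free, the conflict can be measured in actuators or in cost. Let $q$ be the largest size of a set that solves $\mathcal P_2$ for some $c$. For $\kappa>1$, define the *price of sparsity*
$$\Pi_\kappa=\max_{c\in[1,\kappa]^n}\frac{\mathrm{opt}_1(c)}{\mathrm{opt}_2(c)}.$$
Clearly $\Pi_\kappa\le\kappa$, and Lemma 1 below gives $q\le 2p$.

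$\mathcal Q_2$: Given $\bar A$, either exhibit a vector $c$ with $\mathrm{opt}_1(c)>\mathrm{opt}_2(c)$, or certify upper bounds on $q/p$ and $\Pi_\kappa$. How small can these bounds be if the procedure must run in polynomial time?

**Remark 1.** Transposing $\bar A$ turns each result below into the corresponding one for sensors and structural observability. $\diamond$

Feasible sets and the number $p$ were characterized in [2], and Olshevsky [3] showed how to compute $p$ in $\mathcal O(n^{2.5})$ time. Later work treats prescribed input sets and input-dependent costs; see [4], [5] and the survey [6]. These papers optimize for one given cost vector. To our knowledge, $\mathcal Q_1$ and $\mathcal Q_2$ have not been considered.

The nearest questions come from graph theory, because $\mathcal Q_1$ turns out to ask whether all inclusion-minimal feasible sets have the same size. The analogous property of maximal matchings is decidable in polynomial time [7]. For maximal independent sets it is coNP-complete [8], [9], but there the underlying optimization problem is itself NP-hard. Since $\mathcal P_1$ and $\mathcal P_2$ reduce to bipartite matching, one might expect the former behavior, and we show that this expectation fails as soon as the width exceeds one.

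Our sharp lower bound borrows the subcube test of Bansal and Khot [10], in the form used by Svensson [11] for vertex deletion problems. The additional work is to make the test yield Hall's condition for every choice of actuated states, so that sparsity is exactly free on one side of the gap. A layered construction then converts the gap in size into a gap in cost.

This paper makes two contributions. Theorem 3 classifies source components into those for which sparsity is always free, those for which $\mathcal Q_1$ is nontrivial but polynomial, and those for which it is coNP-complete. Theorems 4–6 answer $\mathcal Q_2$ with the constants $2-1/w$ and $1+(\kappa-1)(1-1/w)$, and show that $2-1/w$ is also the best ratio for approximating $q$. Optimality at a fixed $w\ge 2$ assumes the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. A proof of the conjecture has recently been announced [12]; we keep it as an explicit hypothesis where it is used.

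Section II fixes notation and states the results we quote. Section III contains the proofs, Section IV works through a small system, and Section V lists questions that remain.

## II. Preliminaries and Terminology

The *state digraph* has vertex set $\mathcal X=\{x_1,\dots,x_n\}$ and an edge $(x_i,x_j)$ whenever $\bar A_{ji}=1$. A *matching* is a set of edges with distinct tails and distinct heads. Equivalently, it is a matching of the bipartite graph with tails on the left and heads on the right.

A set of states is *matchable* if it is the set of heads of a matching. The matchable sets are the independent sets of a transversal matroid [13], whose rank function we denote by $\mu$. Put
$$m=n-\mu(\mathcal X),\qquad r(S)=|S|+\mu(\mathcal X\setminus S)-\mu(\mathcal X).$$
Then $r$ is the rank function of the dual matroid, whose bases are the sets of right-unmatched vertices of maximum matchings. In particular, $r(S)=m$ if and only if $\mathcal X\setminus S$ is matchable. A set $W$ *spans* $x$ if $r(W\cup\{x\})=r(W)$.

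A *source* is a strongly connected component that no edge enters from outside. It is called a non-top linked SCC in [1].

**Theorem 1** ([2]; see [1, Theorem 1]). A set $S$ is feasible if and only if $r(S)=m$ and $S$ meets every source. $\diamond$

A strongly connected digraph is *cyclic* if it has a *cycle cover*, that is, vertex-disjoint cycles that cover all its vertices. Self-loops count as cycles. A source that is not cyclic is not matchable, so it meets every $S$ with $r(S)=m$. Hence only the cyclic sources $N_1,\dots,N_b$ matter in Theorem 1. Let $Y=\mathcal X\setminus\bigcup_jN_j$.

A *transversal* is a set $T=\{t_1,\dots,t_b\}$ with $t_j\in N_j$. In the language of [1], $r(T)$ is the number of its members that can simultaneously play a double role. A feasible set is *irredundant* if none of its proper subsets is feasible.

For a cyclic strongly connected digraph $N$ and $x\in N$, define
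$$F(x)=\{u\in N:\text{ some matching has heads }N\setminus\{x\}\text{ and tails }N\setminus\{u\}\}.$$
These are the states that an actuator at $x$ can release to drive the rest of the network. The *width* of $N$ is the number of distinct inclusion-minimal sets among the $F(x)$. The width $w$ of $\bar A$ is the largest width of a cyclic source, with $w=1$ if $b=0$. We call $N$ *fully indecomposable* if $F(x)=N$ for all $x\in N$.

For a strongly connected digraph $H$, let $\mathcal C(H)$ be the class of patterns all of whose sources are isomorphic to $H$. Let $\mathcal C_3(H)$ be the subclass in which, outside the sources, all in- and out-degrees are at most three and the only cycles are self-loops.

The remaining material is used only for lower bounds. A *projection game* is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:[K]\to[K]$ on each edge, where $[K]=\{1,\dots,K\}$. A labeling $\lambda:U\cup V\to[K]$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* is the largest fraction of edges satisfied by a labeling.

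* By the PCP and parallel repetition theorems [14], [15], for every $\eta>0$ there is a $K$ for which it is NP-hard to distinguish value $1$ from value at most $\eta$.
* The *Unique Games Conjecture* (UGC) [16], in the equivalent form of [17], concerns games in which all $\pi_e$ are bijections and all vertices of $U$ have the same degree. It asserts that for every $\eta\in(0,1/2)$ there is a $K$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

Finite sets carry the uniform measure. For $f:\Omega^K\to\mathbb R$ with orthogonal (Efron–Stein) decomposition $f=\sum_{I\subseteq[K]}f_I$, let
$$\mathrm{Inf}_i^d(f)=\sum_{I\ni i,\ |I|\le d}\mathbb E f_I^2 .$$
This is convex in $f$. If $f$ takes values in $[0,1]$, then $\mathrm{Inf}_i^d(f)\le1$ and $\sum_i\mathrm{Inf}_i^d(f)\le d$.

**Theorem 2** (Dinur, Mossel and Regev [18, Theorem 3.1]). Let $P$ be a symmetric stochastic matrix on $\Omega$ whose second largest eigenvalue modulus is $\xi<1$. For every $\gamma>0$ there are $\tau>0$ and $d$ such that, for all $K$ and all $f,g:\Omega^K\to[0,1]$ with $\min\{\mathrm{Inf}^d_i(f),\mathrm{Inf}^d_i(g)\}<\tau$ for every $i$,
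$$\mathbb E[f\cdot P^{\otimes K}g]\ge\Gamma(\mathbb Ef,\mathbb Eg)-\gamma .$$
Here $\Gamma(\alpha,\alpha')=\Pr[\Phi(G)<\alpha,\ \Phi(G')>1-\alpha']$, where $G,G'$ are jointly normal standard variables with correlation $\xi$ and $\Phi$ is their distribution function. $\diamond$

The function $\Gamma$ is nondecreasing in each argument and is positive when both arguments are.

## III. Main Results

We first express $p$ and $q$ through the ranks of transversals and show how these ranks depend on the sets $F(x)$ (Lemmas 1–3). Lemma 4 embeds an abstract choice problem in a linear system. We then answer $\mathcal Q_1$ in Theorem 3. For $\mathcal Q_2$, we present Algorithm 1 and the upper bounds in Theorems 4 and 5, followed by the matching lower bounds in Theorem 6.

### A. Intermediate Results

**Lemma 1.** Let $T$ be a transversal.

1. There is a set $Z\subseteq Y$ with $|Z|=m-r(T)$ and $r(T\cup Z)=m$. For every such $Z$, the set $T\cup Z$ is irredundant.
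2. Every irredundant set that contains $T$ has $m+b-r(T)$ elements.

Consequently,
$$p=m+b-\max_Tr(T),\qquad q=m+b-\min_Tr(T),\tag{1}$$
and sparsity is free if and only if $p=q$. $\diamond$

**Proof.** The union of the cyclic sources is matchable, so $r(Y)=m$. Thus $Z$ exists by the augmentation property of matroids, and $T\cup Z$ is feasible. Deleting $t_j$ leaves $N_j$ without an actuator. Deleting an element of $Z$ leaves a set of rank at most $r(T)+|Z|-1<m$. This proves part 1.

If $S\supseteq T$ is feasible, then $T$ can be extended to rank $m$ by $m-r(T)$ elements of $S$. The extension is feasible, so it equals $S$ when $S$ is irredundant. This proves part 2.

Every feasible set contains a transversal. Feasible sets of size $p$ are irredundant, and so are the solutions of $\mathcal P_2$, because costs are positive. Conversely, an irredundant set $S$ is the unique solution of $\mathcal P_2$ for the vector $c^S$ that equals $1$ on $S$ and $n+1$ elsewhere. Hence (1) holds.

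If $p=q$, every solution of $\mathcal P_2$ is admissible in $\mathcal P_1$. If $S$ is irredundant and $|S|>p$, then $\mathrm{opt}_1(c^S)>\mathrm{opt}_2(c^S)$. $\square$

Since $0\le r(T)\le\min\{m,b\}$, equation (1) gives $p\ge\max\{m,b\}$ and $q\le2p$. Its first formula is a version of the one in [2].

**Lemma 2.** Fix a cycle cover of $N$, and let $\mathrm{pr}(x)$ be the predecessor of $x$ in it. Form an auxiliary digraph on $N$ with an arc $x\Rightarrow y$ whenever $(\mathrm{pr}(x),y)$ is an edge of $N$. Then
$$F(x)=\{\mathrm{pr}(y): y\text{ is reachable from }x\text{ in the auxiliary digraph}\}.$$
In particular, the minimal sets $F(x)$ are nonempty and pairwise disjoint. They correspond to the strongly connected components of the auxiliary digraph that no arc leaves. $\diamond$

**Proof.** Let $x=y_0\Rightarrow\dots\Rightarrow y_k$ be a simple path, with $k\ge0$. Remove the edges $(\mathrm{pr}(y_i),y_i)$, $0\le i\le k$, from the cycle cover, and insert $(\mathrm{pr}(y_{i-1}),y_i)$, $1\le i\le k$. The resulting matching shows that $\mathrm{pr}(y_k)\in F(x)$.

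Conversely, take a matching that shows $u\in F(x)$, and consider its symmetric difference with the cycle cover in the bipartite graph. The right vertex $x$ and the left vertex $u$ have degree one, and all other degrees are zero or two. So an alternating path joins $x$ to $u$, and it begins and ends with edges of the cover. Its right vertices form an auxiliary path from $x$ to a state $y$ with $\mathrm{pr}(y)=u$. The remaining claims follow because $\mathrm{pr}$ is a bijection. $\square$

The components of the auxiliary digraph are the Dulmage–Mendelsohn blocks of $N$ [19]. If every state of $N$ has a self-loop, the loops form a cycle cover whose auxiliary digraph is $N$ itself, so $N$ is fully indecomposable. A directed cycle of length $\ell$ has width $\ell$.

For each minimal set of each cyclic source, fix a state $x$ for which $F(x)$ is that set. We call these states the *representatives*.

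**Lemma 3.** For a transversal $T$, let $\mathcal B(T)$ be the bipartite graph with left vertices $Y\cup\{s_1,\dots,s_b\}$ and right vertices $Y$. Its edges are those of the state digraph inside $Y$, together with $(s_j,y)$ whenever some $u\in F(t_j)$ has an edge to $y\in Y$. If $\nu(T)$ is the size of a maximum matching of $\mathcal B(T)$, then
$$r(T)=m-|Y|+\nu(T).\tag{2}$$
Hence $r(T)\le r(T')$ whenever $F(t_j)\subseteq F(t'_j)$ for all $j$, and $\min_Tr(T)$ is attained by a transversal of representatives. $\diamond$

**Proof.** The set $\bigcup_j(N_j\setminus\{t_j\})$ is matchable, so it lies in a largest matchable subset of $\mathcal X\setminus T$. In a matching for that subset, the heads $N_j\setminus\{t_j\}$ have their tails in $N_j$. They leave exactly one tail of $N_j$ available to $Y$, and it belongs to $F(t_j)$. The edges with heads in $Y$ therefore give a matching of $\mathcal B(T)$.

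Conversely, by the definition of $F$, any matching of $\mathcal B(T)$ gives a matching of the state digraph with the same heads in $Y$ and with all the sets $N_j\setminus\{t_j\}$ as further heads. Thus $\mu(\mathcal X\setminus T)=n-|Y|-b+\nu(T)$, which is (2). Enlarging the sets $F(t_j)$ only adds edges to $\mathcal B(T)$. $\square$

A *choice system* with $w$ options consists of a nonempty finite set $J$ of *blocks*, a finite set $R$ of *resources*, and sets $R(j,i)\subseteq R$ for $j\in J$ and $i\in[w]$. For a *choice* $\sigma:J\to[w]$ and $I\subseteq J$, put
$$R_\sigma(I)=\bigcup_{j\in I}R(j,\sigma(j)).$$
The choice is *ample* if $|R_\sigma(I)|\ge|I|$ for all $I$. By Hall's theorem, this means that the blocks can be given distinct resources from their chosen sets. The system is *rich* if every choice is ample. It is *$\theta$-thin* if $|R_\sigma(J)|\le\theta|J|$ for some $\sigma$.

**Lemma 4.** Fix a cyclic strongly connected digraph $H$ of width $w\ge2$ and an integer $L\ge1$. From a choice system with $w$ options, one can construct in polynomial time a pattern $\bar A\in\mathcal C_3(H)$ with the following properties.

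1. If the system is rich, then sparsity is free for $\bar A$.
2. If it is $\theta$-thin, where $0\le\theta<1$, then for every $\kappa>1$,
$$\Pi_\kappa\ge\frac{L}{L+1}\bigl(1+(\kappa-1)(1-\theta)\bigr).$$
If moreover $L=1$, then $q\ge(2-\theta)p$. $\diamond$

**Proof.** Test by bipartite matching whether the constant choice $\sigma\equiv1$ is ample. If it is not, the system is not rich. In that case replace it by the $0$-thin system with one block, whose first option is a single resource and whose other options are empty. We may thus assume that $\sigma\equiv1$ is ample. Delete any resource that belongs to no option.

*Construction.* Let $a_1,\dots,a_w$ be the representatives of $H$, and pick an *outlet* $u_i\in F(a_i)$ for each $i$. By Lemma 2, $u_i$ is the only outlet in $F(a_i)$.

There are $L$ layers. Layer $\ell$ has a copy $H_{\ell,j}$ of $H$ for each $j\in J$, a state for each resource, and a set $Z_\ell$ of $|J|$ *terminal* states. Add edges

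* from the outlet $u_i$ of $H_{\ell,j}$ to the resources $R(j,i)$ of layer $\ell$;
* from every resource of layer $\ell$ to every terminal in $Z_\ell$;
* for $\ell\ge2$, from every outlet of layer $\ell$ to every terminal in $Z_{\ell-1}$.

To bound the degrees, replace the added edges that leave each vertex by a binary out-tree of new states, attached to that vertex by one edge. Replace the edges that enter each vertex by a binary in-tree in the same way. Each original edge now joins two corresponding leaves. A path from an outlet to a terminal that meets a tree also meets the vertex to which the tree is attached. Families of disjoint such paths therefore correspond before and after this change, and we describe them in the original graph.

Finally, give a self-loop to every resource and tree state. The sources are exactly the copies of $H$, so $\bar A\in\mathcal C_3(H)$ and $b=L|J|$.

*Ranks.* The cycle covers and the new self-loops match every state except the terminals. No matching is larger, since terminals have no outgoing edges. Hence $m=b$.

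In $\mathcal B(T)$, the new self-loops form a matching of size $|Y|-m$. Its augmenting paths correspond to the directed paths from the vertices $s_j$ to the terminals. The amount by which a matching falls short of a maximum one equals the largest number of disjoint augmenting paths [20]. Therefore (2) gives:

$(\ast)$ $r(T)$ is the largest number of vertex-disjoint paths that end at terminals and start in distinct sources, where a path from $N_j$ must start at an outlet in $F(t_j)$.

A transversal of representatives specifies a choice in each layer. If these choices are ample, every source can be routed through its own resource to a terminal of its own layer, and $r(T)=b$. Applying this to $\sigma\equiv1$ gives $p=b$ by (1). If the system is rich, the argument applies to all transversals of representatives. Then $q=b$ by Lemma 3, which proves part 1.

*Thin systems.* Suppose $|R_\sigma(J)|\le\theta|J|$, and let $T$ consist of the state $a_{\sigma(j)}$ of each $H_{\ell,j}$. If $L=1$, all paths in $(\ast)$ pass through $R_\sigma(J)$. So $r(T)\le\theta b$ and $q\ge(2-\theta)p$.

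For general $L$, the edges to the preceding layer give $r(T)\ge(L-1)|J|$. By Lemma 1, there is a feasible set $S=T\cup Z$ with $Z\subseteq Y$ and $|S|\le(L+1)|J|$. Let $c$ equal $1$ on $S$ and $\kappa$ elsewhere. Then $\mathrm{opt}_2(c)\le(L+1)|J|$.

A feasible set of size $p=b$ is a transversal $T'$ of rank $b$. Consider its $b$ disjoint paths. Those from layer 1 can end only in $Z_1$, and they exhaust it. By induction, those from layer $\ell$ cannot end in $Z_{\ell-1}$, so they exhaust $Z_\ell$. Every path therefore uses a resource of its own layer.

Wherever $T'$ agrees with $T$, that resource lies in $R_\sigma(J)$. It follows that $|T'\cap S|\le\theta b$, and so $\mathrm{opt}_1(c)\ge L|J|\,(\theta+\kappa(1-\theta))$. Dividing by the bound on $\mathrm{opt}_2(c)$ proves part 2. $\square$

### B. Solution to $\mathcal Q_1$

**Theorem 3.**

1. If every cyclic source of $\bar A$ is fully indecomposable, then sparsity is free. Conversely, if $H$ is cyclic but not fully indecomposable, then sparsity is not free for some member of $\mathcal C(H)$.
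2. If $\bar A$ has width one, then $q$ can be computed, and $\mathcal Q_1$ decided, in $\mathcal O(n^{2.5})$ time. For width $w$, time $w^{\min\{m,b\}}n^{\mathcal O(1)}$ suffices.
3. For every cyclic strongly connected $H$ of width at least two, $\mathcal Q_1$ is coNP-complete on $\mathcal C_3(H)$. $\diamond$

**Proof.** *Part 1.* If $F(t_j)=N_j$ for every choice of $t_j$, then $\mathcal B(T)$ does not depend on $T$. So $p=q$ by (1) and (2).

For the converse, take $x,u\in H$ with $u\notin F(x)$, and add to $H$ one state $y$ and the edge $(u,y)$. Then $m=b=1$. By (2), $r(\{x\})=0$, while the successor $x'$ of $u$ in a cycle cover has $r(\{x'\})=1$. Hence $p=1$ and $q=2$.

*Part 2.* The number $p$ is computed in $\mathcal O(n^{2.5})$ time by [3]. Cycle covers, representatives and a maximum matching of $\mathcal B(T)$ are found within the same bound by [20] and Lemma 2. For width one there is a single transversal of representatives, and it determines $q$ by Lemma 3.

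For general $w$, run the following search from $W=\emptyset$. If $W$ spans a representative of every cyclic source, record a transversal of such representatives; its rank is at most $r(W)$. Otherwise, pick a cyclic source with no spanned representative, and branch on which of its representatives to add to $W$.

Each step raises $r(W)$ and treats a new source, so the depth is at most $\min\{m,b\}$. If $T^*$ is a transversal of representatives of minimum rank, one branch keeps $W\subseteq T^*$. That branch records a transversal of rank at most $r(T^*)$.

*Part 3.* Two transversals of different ranks certify that sparsity is not free, so the problem is in coNP.

For hardness, take an instance of the NP-complete vertex cover problem, consisting of a graph $(V,E)$ and an integer $0\le k<|E|$. The blocks are the edges. The resources are the vertices together with $|E|-k-1$ *common* resources. An option of an edge consists of one endpoint and all the common resources. Both endpoints are offered, with repetitions to make $w$ options.

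If there is a vertex cover of size at most $k$, some choice uses at most $|E|-1$ resources. The system is then $\theta$-thin with $\theta=1-1/|E|$.

Otherwise, consider any choice and any nonempty $I\subseteq E$, and let $v$ be the number of vertices chosen by $I$. These vertices and one endpoint of each edge outside $I$ form a vertex cover, so $v+|E|-|I|\ge k+1$. This says that $|R_\sigma(I)|\ge|I|$, and the system is rich.

By Lemma 4 with $L=1$, sparsity is free exactly when there is no vertex cover of size at most $k$. $\square$

### C. Solution to $\mathcal Q_2$

There may be $w^b$ transversals of representatives. Algorithm 1 inspects only $w$ of them.

---

**Algorithm 1: Solution to $\mathcal Q_2$**

**Input:** A pattern $\bar A$.

**Output:** A cost vector, or PASS.

1. Compute $p$, the cyclic sources and their representatives. List all the representatives of $N_j$ as $a_{j,1},\dots,a_{j,w}$, with repetitions if necessary.
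2. For $i=1,\dots,w$, let $T_i=\{a_{1,i},\dots,a_{b,i}\}$ and find a maximum matching of $\mathcal B(T_i)$. Let $S_i$ consist of $T_i$ and the right-unmatched vertices of this matching.
3. If $|S_i|>p$ for some $i$, return the vector that equals $1$ on $S_i$ and $n+1$ elsewhere. Otherwise return PASS.

---

**Theorem 4.** Algorithm 1 runs in $\mathcal O(wn^{2.5})$ time. If it returns $c$, then $\mathrm{opt}_1(c)>\mathrm{opt}_2(c)$. If it returns PASS, then
$$q\le\Bigl(2-\frac1w\Bigr)p\qquad\text{and}\qquad\Pi_\kappa\le1+(\kappa-1)\Bigl(1-\frac1w\Bigr)\quad\text{for all }\kappa>1.\tag{3}$$
$\diamond$

**Proof.** Step 1 and each iteration of Step 2 take $\mathcal O(n^{2.5})$ time, as in the proof of Theorem 3. The proof of Lemma 3 shows that $\mathcal X\setminus S_i$ is matchable and that $|S_i|=m+b-r(T_i)$. By Lemma 1, $S_i$ is irredundant, and a returned vector separates the two problems.

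Suppose that the algorithm returns PASS, so $m+b-r(T_i)=p$ for all $i$. Let $S$ solve $\mathcal P_2$ for some $c$, and take a transversal $T\subseteq S$. For each $j$, choose an index $i(j)$ with $F(a_{j,i(j)})\subseteq F(t_j)$. Some index $i$ is chosen for at least $b/w$ sources. Define a transversal $T'$ by
$$t'_j=t_j\ \text{ if }i(j)=i,\qquad t'_j=a_{j,i}\ \text{ otherwise}.$$
Then $|T'\setminus T|\le(1-1/w)b$, and $r(T')\ge r(T_i)$ by Lemma 3. Since $r(T')\le r(T)+|T'\setminus T|$, Lemma 1 gives
$$|S|=m+b-r(T)\le p+(1-1/w)b\le(2-1/w)p .$$

Next, extend $T'$ to a feasible set $S'$ by $m-r(T')$ elements of $S$. Its size is at most $m+b-r(T_i)=p$, so $S'$ is admissible in $\mathcal P_1$. Also $S'\setminus S\subseteq T'\setminus T$, and $|S\setminus S'|\ge|S'\setminus S|$ because $|S|\ge p$. If $c\in[1,\kappa]^n$, then
$$\mathrm{opt}_1(c)-\mathrm{opt}_2(c)\le\kappa|S'\setminus S|-|S\setminus S'|\le(\kappa-1)(1-1/w)b .$$
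The second bound in (3) follows from $\mathrm{opt}_2(c)\ge b$. $\square$

The first constant in (3) is also an approximation ratio for $q$, whatever the outcome of the test. The procedure is the familiar greedy rule for covering problems with submodular cost [21].

**Theorem 5.** An irredundant set $S$ with $|S|\le q\le(2-1/w)|S|$ can be found in polynomial time. $\diamond$

**Proof.** Start from $W=\emptyset$. While some cyclic source has no representative spanned by $W$, add all its representatives to $W$.

Let $T^*$ be a transversal of representatives of minimum rank. The quantity $r(W\cup T^*)-r(W)$ starts at $r(T^*)$, is nonnegative, and by submodularity never increases. Each iteration adds a member of $T^*$ that was not spanned, and so lowers it by at least one. Hence $|W|\le w\,r(T^*)$ at the end.

Choose a transversal $T$ spanned by $W$, so that $r(T)\le w\,r(T^*)$. Extend it to an irredundant set $S$ by Lemma 1. Since $r(T)\le\min\{m,b\}$, we have $r(T)\le m+b-r(T)=|S|$. Therefore
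$$q-|S|=r(T)-r(T^*)\le(1-1/w)\,r(T)\le(1-1/w)|S|.\qquad\square$$

We turn to the lower bounds. By Lemma 4, it is enough to show that rich and thin choice systems are hard to tell apart. The next lemma lets us use weights and tolerate a small error in Hall's condition.

**Lemma 5.** Let the resources of a choice system have nonnegative weights $\omega$. Suppose that these weights and a number $\delta_0>0$ are at most one and are integer multiples of $1/D$. In time polynomial in $D$ and the size of the system, one can construct a choice system with the same number of options that is

1. rich, if $\omega(R_\sigma(I))\ge|I|/|J|-\delta_0$ for all $\sigma$ and $I$;
2. $(\theta+\delta_0)$-thin, if $\omega(R_\sigma(J))\le\theta$ for some $\sigma$. $\diamond$

**Proof.** Put $B=D|J|$. Replace each block by $D$ copies, and each resource $\rho$ by $\omega(\rho)B$ copies. Add $\delta_0B$ common resources to all options. Part 2 follows by making the choice $\sigma$ in all copies.

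For part 1, take any choice in the new system and a nonempty set $I'$ of new blocks. Let $I$ be the set of old blocks that have a copy in $I'$. For $j\in I$, let $\sigma(j)$ be the option chosen by one such copy. The number of resources used by $I'$ is at least
$$B\,\omega(R_\sigma(I))+\delta_0B\ge D|I|\ge|I'|.\qquad\square$$

For $y=(a,\zeta)\in\mathbb Z_w^K\times\mathbb Z_k^K$, define the subcube
$$C(y)=\{z\in\mathbb Z_w^K: z_i=a_i\text{ whenever }\zeta_i\ne0\}.$$
The following is a form of the "It Ain't Over Till It's Over" theorem of [22], on which [10] and [11] are also based. We derive the version that we need from Theorem 2.

**Lemma 6.** For integers $w,k\ge2$ and $\delta\in(0,1)$, there are $\gamma,\tau>0$ and $d$ such that the following holds for all $K$. If $g:\mathbb Z_w^K\to[0,1]$ has $\mathbb Eg\ge\delta$ and $\mathrm{Inf}^d_i(g)<\tau$ for every $i$, then
$$\Pr_y\Bigl[\max_{z\in C(y)}g(z)\ge\gamma\Bigr]\ge1-\delta.$$
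$\diamond$

**Proof.** Define a Markov chain $P$ on $\Omega=\mathbb Z_w\times\mathbb Z_k$. From $(a,\zeta)$, draw $\zeta'$ uniformly. If $\zeta=\zeta'=0$, draw $a'$ uniformly, and otherwise put $a'=a$. The matrix $P$ is symmetric and irreducible with positive diagonal, so Theorem 2 applies. Take $\gamma=\Gamma(\delta,\delta)/2$ and the corresponding $\tau,d$.

Regard $g$ as a function on $\Omega^K$ that ignores $\zeta$. Its mean and influences are unchanged. Let $f$ be the indicator of the set of $y$ with $\max_{C(y)}g<\gamma$. One step of $P^{\otimes K}$ from $y$ has its first component in $C(y)$, so $P^{\otimes K}g<\gamma$ wherever $f=1$. Hence $\mathbb E[f\cdot P^{\otimes K}g]<\gamma$. If $\mathbb Ef\ge\delta$, Theorem 2 bounds the same quantity below by $\gamma$, a contradiction. $\square$

**Lemma 7.**

1. Assume the UGC. For all $w\ge2$ and $\varepsilon\in(0,1-1/w)$, it is NP-hard to distinguish rich from $(1/w+\varepsilon)$-thin choice systems with $w$ options.
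2. Without the UGC, for every $\varepsilon\in(0,1)$ there is a $w_0$ such that, for all $w\ge w_0$, it is NP-hard to distinguish rich from $\varepsilon$-thin choice systems with $w$ options. $\diamond$

**Proof.** *Part 1.* Choose an integer $k\ge(w+5)/\varepsilon$, put $\delta=1/k$, and take $\gamma,\tau,d$ from Lemma 6. Choose an integer $h$ with $(1-\gamma)^h\le\delta$, and let
$$\eta=\min\{\delta/h,\ \delta\tau^2/(4d)\}.$$
Take a game supplied by the UGC for this $\eta$. For $z\in\mathbb Z_w^K$ and an edge $e$, define $z^e$ by $(z^e)_{\pi_e(i)}=z_i$.

The resources are the tuples $(u,y,e_1,\dots,e_h)$, where $u\in U$, $y\in\mathbb Z_w^K\times\mathbb Z_k^K$, and $e_1,\dots,e_h$ are edges at $u$, not necessarily distinct. They have equal weights, with total weight one. A pair $(v,x)\in V\times\mathbb Z_w^K$ *uses* this resource if some $e_l$ ends at $v$ and $x=z^{e_l}$ for some $z\in C(y)$.

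The blocks are the pairs $(e,x)\in E\times\mathbb Z_w^K$. If $e$ ends at $v\in V$, option $i$ of this block *selects* the pair $(v,x+i\mathbf 1)$ and consists of all the resources that this pair uses. Since $w,k,h,K$ are constants, the system has polynomial size.

*Suppose that a labeling $\lambda$ satisfies at least a fraction $1-\eta$ of the edges.* In each block, choose the unique option that selects a pair $(v,x')$ with $x'_{\lambda(v)}=0$.

Consider a resource in which all the edges $e_l$ are satisfied and $y=(a,\zeta)$ has $\zeta_{\lambda(u)}\ne0$ and $a_{\lambda(u)}\ne0$. Any pair $(v,x')$ that uses it has $x'_{\lambda(v)}=a_{\lambda(u)}\ne0$, so no selected pair does. By the union bound,
$$\omega(R_\sigma(J))\le h\eta+\frac1k+\frac1w\le\frac1w+2\delta.\tag{4}$$

*Suppose instead that the value is at most $\eta$.* Fix a choice $\sigma$ and a set $I\subseteq J$. Let $f_v(x)$ be $1$ if some block of $I$ selects $(v,x)$, and $0$ otherwise. For $u\in U$, average over the edges at $u$ to define
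$$g_u(z)=\mathbb E_{e=(u,v)}\,f_v(z^e).$$
Let $\varphi$ be the fraction of vertices $u$ with $\mathbb Eg_u\ge\delta$. For a fixed edge $e$, a given pair is selected by at most $w$ of the blocks $(e,x)$. As all vertices of $U$ have the same degree,
$$|I|/|J|\le\mathbb E_u\min\{1,\ w\,\mathbb Eg_u\}\le\varphi+w\delta.\tag{5}$$

Call $u$ *influential* if $\mathrm{Inf}^d_i(g_u)\ge\tau$ for some $i$, and label it with such an $i$. By convexity, at least a fraction $\tau/2$ of the edges $e=(u,v)$ at $u$ have $\mathrm{Inf}^d_{\pi_e(i)}(f_v)\ge\tau/2$. Each $f_v$ has at most $2d/\tau$ coordinates of such influence, and we label $v$ with a random one of them. Label all remaining vertices arbitrarily.

In expectation, this labeling satisfies at least a fraction $\tau^2/(4d)$ of the edges at each influential vertex. By the choice of $\eta$, at most a fraction $\delta$ of $U$ is influential.

Now let $u$ be a vertex that is not influential and has $\mathbb Eg_u\ge\delta$. By Lemma 6, for at least a fraction $1-\delta$ of the $y$, there is a point $z\in C(y)$ with $g_u(z)\ge\gamma$. Fix such $y$ and $z$. Each of the independent edges $e_l=(u,v_l)$ has $f_{v_l}(z^{e_l})=1$ with probability at least $\gamma$. Thus the resource $(u,y,e_1,\dots,e_h)$ lies in $R_\sigma(I)$ with probability at least $1-\delta$.

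Such vertices $u$ form at least a fraction $\varphi-\delta$ of $U$. Together with (5), this gives
$$\omega(R_\sigma(I))\ge\varphi-3\delta\ge|I|/|J|-(w+3)\delta.\tag{6}$$

Apply Lemma 5 with $\delta_0=(w+3)\delta$ and $D=k|R|$. By (6), games of low value give rich systems. By (4), games of high value give $(1/w+(w+5)\delta)$-thin systems. This proves part 1.

*Part 2.* Choose an integer $k\ge4/\varepsilon$, and put $\delta=1/k$ and $\eta=\delta^5$. Take a projection game whose value is either $1$ or at most $\eta$, and let $w_0=K$.

The blocks are the edges. The resources are the pairs $(v,i)\in(U\cup V)\times[K]$, with weights $\delta\deg(v)/|E|$. Option $i$ of $e=(u,v)$ is $\{(u,i),(v,\pi_e(i))\}$, and options are repeated if $w>K$. A labeling that satisfies all edges gives a choice of total weight $2\delta$.

Suppose that the value is at most $\eta$. We claim that $\omega(R_\sigma(I))\ge|I|/|E|-2\delta$ for all $\sigma$ and $I$. This is clear if $\omega(R_\sigma(I))\ge1$. Otherwise, let $\Lambda_v=\{i:(v,i)\in R_\sigma(I)\}$. The average of $|\Lambda_u|+|\Lambda_v|$ over the edges $(u,v)$ is less than $1/\delta$, so this sum exceeds $\delta^{-2}$ on at most a fraction $\delta$ of them.

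Drawing labels independently from the nonempty sets $\Lambda_v$ satisfies each remaining edge of $I$ with probability at least $\delta^4$. Hence $|I|/|E|\le\delta+\eta/\delta^4=2\delta$, and the claim follows. Lemma 5 with $\delta_0=2\delta$ and $D=k|E|$ completes the proof. $\square$

**Theorem 6.** Fix $\kappa>1$.

1. Assume the UGC. Let $H$ be any cyclic strongly connected digraph of width $w\ge2$, and let $\varepsilon>0$ be sufficiently small. On $\mathcal C_3(H)$, it is NP-hard to distinguish the patterns for which sparsity is free from those with
$$q\ge(2-1/w-\varepsilon)p.$$
It is also NP-hard to distinguish them from those with
$$\Pi_\kappa\ge1+(\kappa-1)(1-1/w)-\varepsilon .$$
2. Without the UGC, for every sufficiently small $\varepsilon>0$ there is a $w_0$ such that both statements hold, with the thresholds $q\ge(2-\varepsilon)p$ and $\Pi_\kappa\ge\kappa-\varepsilon$, for every such $H$ of width at least $w_0$. $\diamond$

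**Proof.** Put $\varepsilon'=\varepsilon/(2\kappa)$. By Lemma 7, it is NP-hard to distinguish rich from $\theta$-thin systems, with $\theta=1/w+\varepsilon'$ in part 1 and $\theta=\varepsilon'$ in part 2. Lemma 4 maps rich systems to patterns for which sparsity is free.

With $L=1$, it maps thin systems to patterns with $q\ge(2-\theta)p$, which gives the claims about $q$. For $\Pi_\kappa$, take $L\ge2\kappa/\varepsilon$. The term $\varepsilon'$ and the factor $L/(L+1)$ then each lower the bound of Lemma 4 by at most $\varepsilon/2$. $\square$

**Remark 2.** When sparsity is free there is no separating cost vector, so any procedure for $\mathcal Q_2$ must certify its bounds. If either bound had a smaller constant than in (3), the procedure would distinguish the two cases of Theorem 6. So would an approximation of $q$ with a ratio below $2-1/w$. Under the UGC and $\mathrm P\ne\mathrm{NP}$, Theorems 4 and 5 are therefore optimal on every class $\mathcal C_3(H)$ of width at least two. $\diamond$

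## IV. Illustrative Example

Consider two undamped oscillators that drive two integrators, where each $*$ is a free parameter:
$$\dot x_1=*x_2,\quad\dot x_2=*x_1,\quad\dot x_3=*x_4,\quad\dot x_4=*x_3,$$
$$\dot x_5=*x_1+*x_4,\qquad\dot x_6=*x_2+*x_3 .$$
The sources are $\{x_1,x_2\}$ and $\{x_3,x_4\}$, and $m=b=w=2$. An actuator on one state of an oscillator releases the other state. Thus actuating $x_1$ or $x_4$ serves $x_6$, while actuating $x_2$ or $x_3$ serves $x_5$.

The transversals $\{x_1,x_3\}$ and $\{x_2,x_4\}$ have rank two, and the other two have rank one. By (1), $p=2$ and $q=3$. For $c=(1,10,10,1,1,10)$ we obtain $\mathrm{opt}_1(c)=11$, whereas $\{x_1,x_4,x_5\}$ gives $\mathrm{opt}_2(c)=3$.

If the representatives are listed in increasing order, Algorithm 1 inspects only the two transversals of rank two and returns PASS. Its guarantee $q\le\frac32p$ holds with equality. By Theorem 3, $\mathcal Q_1$ is already coNP-complete for networks whose sources are oscillators of this kind.

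Now damp the oscillators by adding self-loops at $x_2$ and $x_4$. Then $F(x_2)=\{x_1\}\subset F(x_1)=\{x_1,x_2\}$, and similarly in the second source, so the width drops to one. The only transversal of representatives is $\{x_2,x_4\}$. It has rank two, so sparsity is free.

If the self-loops are placed at $x_2$ and $x_3$ instead, the width is again one, but the transversal of representatives $\{x_2,x_3\}$ has rank one. Algorithm 1 then finds the irredundant set $\{x_2,x_3,x_6\}$ and returns a separating cost vector.

## V. Conclusions and Further Research

Each of the two design problems of [1] is easy for a given cost vector. The difficulty of comparing them over all cost vectors is determined by the width of the sources. At width one, agreement is decided by a few matching computations, and at every larger width it is coNP-complete. Inspecting $w$ transversals either separates the two problems or yields the bounds (3), which no polynomial-time test improves if the UGC holds and $\mathrm P\ne\mathrm{NP}$.

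Two questions are left open. At width one we compute $q$ exactly, but we have not determined the complexity of computing $\Pi_\kappa$ when sparsity is not free. Also, the hard instances have bounded degree but need not be planar, and better constants may be attainable for planar networks.
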